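# Gossiping with Multiple Messages When Only the Target's Name Is Known

Claude

*Autonomous unpublished manuscript*

**Abstract**

In random gossip, each of $n$ users calls a uniformly random target in every slot, and a call carries one of $k$ uncoded pieces. Sanghavi, Hajek and Massoulié showed that pulling alone, or pushing alone, needs order $k\log n$ slots when the piece is chosen without regard to the target. This paper asks what changes if the caller sees the target's name, but not its contents.

Pulling becomes much faster. Suppose that $k\to\infty$, that the pieces start at distinct known users, and that a user may serve several requests in a slot. We show that the optimal completion time of a pull protocol is
$$(1+o(1))\,(k+y\ln^2 n),\qquad\text{where } y>0 \text{ solves }\ e^y-1-y=\frac{k}{2\ln^2 n}.$$
With a single known source and one upload per user per slot, the optimal order is $k+\sqrt k\log n$, provided that $k$ is at most polynomial in $n$ and that a caller can tell a refusal from a busy target. About $\frac12\log_2k$ bits of the name suffice for this. The lower bounds hold even if a tracker that sees the whole network sends each user $n^{o(1)}$ bits before every slot. Pushing does not benefit: for $k=n^{o(1)}$ it still needs $(1-o(1))k\ln n$ slots.

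## 1 Introduction

A peer-to-peer system spreads a large file by cutting it into pieces, which users relay to one another. In an unstructured system the contacts are random, and at each contact someone must decide which piece is to move. The decision is easier if the two users first compare their collections, but that comparison is expensive when the pieces are small and numerous.

Sanghavi, Hajek and Massoulié [1] studied *one-sided* selection, in which the caller consults only its own collection. They proved that $k$ pieces then need $\Omega(k\log n)$ slots to reach $n$ users by pulls alone or by pushes alone. Their protocol INTERLEAVE combines pushes with pulls and takes $O(k+\log n)$ slots. They also gave a *two-sided* pull protocol, ADVOCATE, which spreads $n$ pieces, one from each user, in $n+O(\log n)$ slots.

ADVOCATE has two clauses. The caller asks for the piece that its target started with. If it has that piece already, it inspects the target's collection and takes something else. Only the second clause uses the target's state. The first uses only the target's name, which a caller normally has at no cost. This suggests the question studied here: *how fast can pieces be spread when the selection may depend on who the target is, but not on what it holds?* The targets remain uniformly random.

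Earlier remedies for slow pulling change what is sent or what is known about the target's contents. With random linear coding, Deb, Médard and Choute [2] obtained $O(k+\sqrt k\log k\log n)$ slots. Haeupler [3] improved this to $O(k+\log n)$, and to $(1+o(1))k$ when sufficiently many pieces start at distinct users. Fernandess and Malkhi [4] avoid coding by letting the interacting nodes cooperate in selecting the piece. For uncoded pulls that do not inspect the target, we know of no earlier bound better than $O(k\log n)$.

The distinction between address-oblivious and address-dependent gossip is due to Karp et al. [5], who treat a single message. Later single-message protocols [6–8] use addresses to choose whom to call, which is not allowed here. Making particular users responsible for particular pieces is a familiar idea, found in [1], in [4], and in structured systems such as SplitStream [9].

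We find that names reduce the time for pulling from order $k\log n$ to order $k+\sqrt k\log n$, and no further. In the setting of ADVOCATE we also find the leading constant, however quickly or slowly $k$ tends to infinity. Pushing $n^{o(1)}$ pieces still takes order $k\log n$, so the symmetry between push and pull in [1] disappears.

Section 2 gives the model and Section 3 states the results. Sections 4 and 5 contain the proofs for pull and push. The appendix solves the deterministic scheduling problem that determines the constant.

## 2 Framework

There is a set $V$ of $n$ named users, and there are $k=k(n)$ pieces. Each piece starts at one user, its *origin*. In every slot each user independently draws a target uniformly from $V$, a call to oneself being wasted. In a pull protocol the caller may request one piece from its target. In a push protocol it may send one piece that it holds. A piece received in one slot can be passed on from the next. The *completion time* $T$ is the first slot after which everyone has everything.

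We use the two upload constraints of [1]. Under *soft constraints* a user may upload any number of pieces in a slot, and under *hard constraints* at most one. A call is *clear* if the constraints are soft, or if nobody else drew the same target. A request on a clear call is answered with the piece if the target has it, and with a refusal otherwise. Other requests may go unanswered. Given its target, a call is clear with probability at least $\sigma$, where $\sigma=1$ for soft constraints and $\sigma=1/e$ for hard constraints. Explicit refusals are an addition to the model of [1]. Our protocols use them only in Theorem 3(i).

A *rule* is a map $f:V\to\{0,1,\dots,k\}$. A user following $f$ selects piece $f(v)$ when its target is $v$, and does nothing if $f(v)=0$. The *state* of a user consists of its pieces, their arrival slots, and the targets and outcomes of its own earlier calls. We consider the following classes of protocols.

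- A protocol is *addressed* if the rule $f_{u,t}$ of user $u$ in slot $t$ is determined by $u$, $t$, the state of $u$, and random bits independent of the targets. The protocol may depend on $n$, $k$ and the names of the origins.
- It has a *$B$-bit tracker* if $f_{u,t}$ may also depend on a message of $B$ bits. The message can differ from user to user and can be any function of the past of the whole network. It is sent before the targets of slot $t$ are drawn.
- It uses *$m$ labels* if $V$ has a fixed partition into at most $m$ classes, on each of which every rule is constant.

The one-sided protocols of [1] are addressed protocols with one label. Allowing $n$ labels is no restriction.

In the lower bounds we condition on the protocol's random bits. The rules that can occur in the first $t$ slots then lie in a deterministic family $\mathcal F$ of size at most $nt(3n)^t(t+1)^k2^B$. In particular,
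$$\ln|\mathcal F|=n^{o(1)}\quad\text{when } t,\ k \text{ and } B \text{ are at most } n^{o(1)}.\tag{1}$$

Throughout, $L=\ln n$, and "with high probability" means with probability tending to one as $n\to\infty$.

A rough calculation shows where $\sqrt k$ comes from. Give a piece to a *club* of $\rho n$ users, who request it whenever they happen to call one another. Inside the club the piece grows at rate $\rho$, yet the club occupies only a fraction $\rho^2$ of the caller–target pairs. So there is room for $k$ clubs with $\rho=1/\sqrt k$, and all of them fill in about $\sqrt k\,L$ slots.

The combinatorics behind this calculation is classical. The trade-off between $\rho$ and $\rho^2$ is the sum-of-squares estimate in Nosal's bound on the spectral radii of a graph and its complement (see [10]). Finite geometries are the standard way to pack such clubs, and they appear in distributed computing in Maekawa's quorums [11].

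## 3 Results: Protocols and Lower Bounds

Define
$$F=F(n,k)=k+yL^2,\qquad\text{where } y>0,\quad e^y-1-y=\frac{k}{2L^2}.$$
The appendix shows that
$$\max\{k,\sqrt k\,L\}\le F\le k+\sqrt k\,L.\tag{2}$$
Thus $F\sim\sqrt k\,L$ when $k\ll L^2$, and $F\sim k$ when $k\gg L^2$. In between, neither bound in (2) is asymptotically correct. For example, $k=2(e-2)L^2$ gives $F\approx2.44L^2$, while the two bounds are about $1.44L^2$ and $2.64L^2$.

The first theorem shows that $F$ cannot be beaten, even with considerable outside help.

**Theorem 1** Consider any addressed pull protocol with an $n^{o(1)}$-bit tracker, under hard or soft constraints, with any $k$ and any origins. For all $\epsilon,c>0$ and $n$ large enough,
$$P[\,T\ge(1-\epsilon)F\,]\ge1-n^{-c}.$$

The main difficulty is adaptivity. A user's rule may be correlated with the current positions of the pieces, so one cannot simply multiply matrices of expected contact rates.

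The basic protocol follows the calculation in Section 2. The users are divided into groups by name, and each club is a union of groups. Section 4.2 gives the construction.

> CLUB PULL: Each piece has a club, and appears on the list of one group in that club.
> - *Seeding.* A member of a piece's club requests the piece when its target is the piece's origin.
> - *Growth.* A user whose call is internal to a club requests that club's piece.
> - *Delivery.* A user requests the first piece that it lacks on the list of its target's group.

When $k$ is of order $L^2$, it is better to deliver some pieces while others are still growing.

> STAGGER: The pieces are divided into batches $1,\dots,J$, and time into epochs $0,\dots,J$. In epoch $i$, a prescribed fraction of the caller–target pairs delivers batch $i$ (none if $i=0$). The remaining pairs are formed into clubs for the later batches.

With suitable parameters, these protocols meet the lower bound.

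**Theorem 2** Suppose that $k\to\infty$, that the pieces have distinct origins (so $k\le n$), and that the constraints are soft. For every $\epsilon>0$ there is an addressed pull protocol, without a tracker, for which $T\le(1+\epsilon)F$ with high probability.

For $k=n$ this is the setting of ADVOCATE. Its leading term $n$ can therefore be achieved without inspecting any target's collection, although we do not match its $O(\log n)$ second term.

The next theorem treats a single source under hard constraints. It also measures how much of the name is needed.

**Theorem 3** Suppose that all pieces start at one source, that $k$ is at most polynomial in $n$, and that the constraints are hard. For $1\le m\le n$ let
$$H=k+\Big(\sqrt k+\frac km\Big)L .$$

(i) For every $c>0$ there is an addressed pull protocol with $m$ labels and no tracker for which $T=O(H)$ with probability at least $1-n^{-c}$, for $n$ large enough.

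(ii) Every addressed pull protocol with $m$ labels and an $n^{o(1)}$-bit tracker has $T\ge H/7$ with high probability.

At $m=1$ this is the $\Theta(k\log n)$ law of [1]. The coefficient of $\log n$ falls in proportion to $1/m$ until $m$ reaches $\sqrt k$. Further labels do not improve the order.

The last theorem shows that pushing has no such gain.

**Theorem 4** Let $k=n^{o(1)}$. Consider any addressed push protocol with an $n^{o(1)}$-bit tracker, under hard or soft constraints and with any origins. For every $\epsilon>0$, with high probability
$$T\ge(1-\epsilon)\,k\ln n .$$

## 4 Pull-Based Protocols

This section proves Theorems 1–3.

### 4.1 Lower Bounds

Let $S_p(t)$ be the set of holders of piece $p$ after slot $t$. The *share* of $p$ in slot $t$ is
$$w_{p,t}=\frac1{n^2}\,\big|\{(u,v):f_{u,t}(v)=p\}\big|.$$
Shares are determined before the targets of the slot are drawn, and $\sum_pw_{p,t}\le1$. We show that a piece must first accumulate $\sum_t\sqrt{w_{p,t}}\approx L$, and afterwards $\sum_tw_{p,t}\approx1$. We begin with a standard martingale inequality.

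**Lemma 1** *Suppose that, given the past, $X_t$ is a sum of independent Bernoulli variables with total mean $\mu_t$. Let $0<\epsilon\le1$ and $z>0$. With probability at least $1-e^{-z}$, for all $t$,*
$$\sum_{s\le t}X_s\le(1+\epsilon)\sum_{s\le t}\mu_s+\frac{2z}{\epsilon}.$$

**Proof of Lemma 1:** The process $\prod_{s\le t}(1+\epsilon)^{X_s}e^{-\epsilon\mu_s}$ is a nonnegative supermartingale starting at 1. With probability at least $1-e^{-z}$ it never exceeds $e^z$. Take logarithms and use $\ln(1+\epsilon)\ge\epsilon/(1+\epsilon)$. ∎

**Lemma 2** *Let $k$, $B$ and $t^*$ be at most $n^{o(1)}$, and fix $0<\epsilon\le1$ and $c>0$. There is $D=n^{o(1)}$ such that, with probability at least $1-n^{-c}$, for all $p$ and $1\le t\le t^*$,*
$$|S_p(t)|\le3tD\exp\Big((1+\epsilon)\sum_{s\le t}\sqrt{w_{p,s}}\Big).$$

**Proof of Lemma 2:** For a piece $p$, put $A_{u,t}=f_{u,t}^{-1}(p)$ and
$$\lambda_t(u)=\frac{|S_p(t-1)\cap A_{u,t}|}{n},\qquad\Lambda_t=\sum_{s\le t}\lambda_s .$$
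Given the past, $\lambda_t(u)$ is the probability that $u$ requests $p$ from a holder in slot $t$. These events are conditionally independent across users. Every holder other than the origin has made such a request.

For a deterministic set $A\subseteq V$, Lemma 1 therefore shows that, except with probability $e^{-z}$,
$$|S_p(t)\cap A|\le(1+\epsilon)\sum_{v\in A}\Lambda_t(v)+D\quad\text{for all }t\ge0,\tag{3}$$
where $D=1+2z/\epsilon$. Take $z=cL+\ln(k(|\mathcal F|+1))$, so that $D=n^{o(1)}$ by (1). With probability at least $1-n^{-c}$, inequality (3) then holds for every $p$, for $A=V$, and for every $A=f^{-1}(p)$ with $f\in\mathcal F$. On this event it holds for the sets $A_{u,t}$, however they were chosen.

Write $\|h\|^2=n^{-1}\sum_vh(v)^2$. By (3) and the Cauchy–Schwarz inequality,
$$\lambda_t(u)\le(1+\epsilon)\sqrt{\frac{|A_{u,t}|}{n}}\;\|\Lambda_{t-1}\|+\frac Dn .$$
The function $u\mapsto\sqrt{|A_{u,t}|/n}$ has norm $\sqrt{w_{p,t}}$. Hence
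$$\|\Lambda_t\|\le\big(1+(1+\epsilon)\sqrt{w_{p,t}}\big)\|\Lambda_{t-1}\|+\frac Dn .$$
Since $\Lambda_0=0$, induction gives
$$\|\Lambda_t\|\le\frac{tD}{n}\exp\Big((1+\epsilon)\sum_{s\le t}\sqrt{w_{p,s}}\Big).$$
Finally, (3) with $A=V$ gives $|S_p(t)|\le2n\|\Lambda_t\|+D$. ∎

The following deterministic lemma is proved in the appendix.

**Lemma 3** *Let $w_1,\dots,w_k$ be nonnegative measurable functions on $[0,T]$ whose sum is at most 1. Suppose that for each $p$ there is $\tau_p\in[0,T]$ with*
$$\int_0^{\tau_p}\sqrt{w_p}\ge L,\qquad\int_{\tau_p}^Tw_p\ge1 .$$
*Then $T\ge F$.*

**Proof of Theorem 1:** Some user starts with at most $k/n$ pieces, and it pulls at most one per slot. So $T\ge k-k/n$, which by (2) settles the case $k>L^3$.

Let $k\le L^3$, $\epsilon<1/2$, $\theta=1-2\epsilon$ and $t^*=\lceil F\rceil$. Let $\tau_p$ be the first $t$ with $\sum_{s\le t}\sqrt{w_{p,s}}\ge\theta L$. On the event of Lemma 2,
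$$|S_p(t)|\le n^{1-\epsilon+o(1)}\quad\text{for }t\le\min\{\tau_p,t^*\}.$$
Thus if $T\le t^*$, then $\tau_p<T$, and at least $n-o(n)$ requests for $p$ are made in slots $\tau_p+1,\dots,T$.

The number of requests for $p$ in slot $t$ has conditional mean $nw_{p,t}$, and the event $\{t>\tau_p\}$ is determined by the past. Apply Lemma 1 to the requests made after $\tau_p$, with $z=cL+\ln k$. Outside an event of total probability $2n^{-c}$, the inequality $T\le t^*$ implies
$$\sum_{\tau_p<t\le T}w_{p,t}\ge\frac{1-o(1)}{1+\epsilon}\ge\theta\qquad\text{for every }p .$$
The functions $w_p(s)=w_{p,\lceil\theta s\rceil}$ on $(0,T/\theta]$ then satisfy the hypotheses of Lemma 3, so $T\ge\theta F$. The same conclusion is immediate if $T>t^*$. Since $\epsilon$ and $c$ are arbitrary, the theorem follows. ∎

**Proof of Theorem 3(ii):** Let $b_{p,t}$ be the fraction of users whose rule in slot $t$ has $p$ in its range. With $m$ labels, $\sum_pb_{p,t}\le m$. The conditional mean of $|S_p(t)|$ is at most $(1+b_{p,t})|S_p(t-1)|$, so $|S_p(t)|\exp(-\sum_{s\le t}b_{p,s})$ is a supermartingale starting at 1.

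The probability that $p$ reaches everyone while $\sum_sb_{p,s}\le L/2$ is therefore at most $n^{-1/2}$. By Markov's inequality, with high probability this happens to at most half of the pieces. In that case $mT\ge kL/4$. Combining this with Theorem 1 and (2) gives $H\le7T$ with high probability. ∎

### 4.2 CLUB PULL

Fix an integer $Q\ge32$. A *club* is a set $K$ of users divided into $Q$ parts of nearly equal size, meaning that the ratios of the sizes tend to 1. Its *density* is $|K|/n$. A call is *internal* to $K$ if the caller and target lie in different parts of $K$.

We use the standard transversal design to *split* a club with a prime power $q\ge Q$. Choose distinct $e_1,\dots,e_Q\in\mathbb F_q$. Divide part $i$ into $q$ nearly equal *groups* $G(i,z)$, indexed by $z\in\mathbb F_q$. For $a,b\in\mathbb F_q$, let $K(a,b)$ be the club with parts
$$G(i,\,ae_i+b),\qquad i=1,\dots,Q .$$
The $q^2$ new clubs have two properties.

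- Every call internal to $K$ is internal to exactly one $K(a,b)$, since two points with different abscissas determine one line.
- For each *slope* $a$, the $q$ clubs $K(a,b)$ partition $K$.

For CLUB PULL with at most $q^2$ pieces, where $Q\le q\le2\sqrt n$, regard $V$ as a club and split it with $q$. Give the pieces distinct clubs. Fix a map $i:\mathbb F_q\to\{1,\dots,Q\}$ that takes each value at most $\ell=\lceil q/Q\rceil$ times. Put the piece of $K(a,b)$ on the list of the group that forms part $i(a)$ of that club. Each group lies in one club of each slope, so every list has length at most $\ell$.

Say that $K$ *works on* $p$ if every member lacking $p$ requests it on every call internal to $K$. The next lemma refines the negative-moment argument of [1, Lemma 4] to obtain the sharp growth rate.

**Lemma 4** *Let a club $K$ of density $\rho\le1/16$, whose parts have size at most $2|K|/Q$, work on $p$. Let $N_t$ be the number of its members that hold $p$ after $t$ slots, and let $M\le|K|/2$.*

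*(a) If $N_0\ge2$, then*
$$P[N_t<M]\le\frac{2M}{N_0}e^{-rt},\qquad r=\rho\Big(\sigma\Big(1-\frac2Q-\frac M{|K|}\Big)-\rho\Big).$$

*(b) Let $N_0\ge1$, $M\ge2$ and $z\ge1$. Each of the following fails with probability at most $3e^{-z}$: there are at least $M$ holders in $K$ after $O((z+\ln M)/\rho)$ slots; a given member holds $p$ after $O((z+\ln(|K|/N_0))/\rho)$ slots. The implied constants are absolute.*

**Proof of Lemma 4:** Suppose that $2\le N=N_t<M$. Let $X$ be the number of members who acquire $p$ through internal calls in the next slot. Each holder has at least $(1-2/Q)|K|-M$ nonholders in the other parts, so
$$E[X]\ge\sigma\rho N\Big(1-\frac2Q-\frac M{|K|}\Big).$$
Also, $X$ is at most the number of members who call one of the $N$ holders. That number is binomial with mean $\rho N$, so $E[X(X-1)]\le\rho^2N^2$. For integers $X\ge0$,
$$\frac{N-1}{N-1+X}=1-\frac XN+\frac{X(X-1)}{N(N-1+X)}\le1-\frac XN+\frac{X(X-1)}{N^2}.$$
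The right side has mean at most $1-r$. Hence the mean of $\mathbf 1\{N_t<M\}/(N_t-1)$ is at most $e^{-rt}/(N_0-1)$. On the event $\{N_t<M\}$ this variable exceeds $1/M$, which proves (a).

For (b), consider three ranges. A lone holder receives a clear internal call with probability at least $15\rho/(16e)>\rho/3$ in each slot. From two holders up to $|K|/2$, part (a) applies with
$$r\ge\rho\Big(\frac7{16e}-\frac1{16}\Big)>\frac{\rho}{11}.$$
Once half the club holds $p$, each other member acquires it with probability at least $7\rho/(16e)$ per slot. Adding the times for the first two ranges, or for all three, proves (b). ∎

Call a piece *seeded* if some member of its club holds it.

**Lemma 5** *Fix $\epsilon,c>0$. In CLUB PULL, the following hold with probability at least $1-n^{-c}$ for $n$ large enough.*

*(a) After $O(qL)$ slots of growth, every seeded piece is held by its entire club.*

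*(b) In $(1+\epsilon)q^2/\sigma+O(qL)$ slots of delivery, every user makes at least $\ell$ clear calls to every group.*

**Proof of Lemma 5:** The clubs have density $(1+o(1))/q$, so (a) follows from Lemma 4(b) and a union bound.

For (b), the number of clear calls from a given user to a given group in $d$ slots is binomial with mean $\mu\ge(1-o(1))\sigma d/(Qq)$. By the Chernoff bound, except with probability $e^{-z}$ it is at least
$$\mu-\sqrt{2\mu z}\ge(1-\delta)\mu-\frac z{2\delta}$$
for any $\delta>0$. Take $\delta$ small in terms of $\epsilon$, and $z=(c+3)L$. Since $Qq\ell\le q^2+Qq$, the stated number of slots suffices for all users and groups. ∎

Suppose the origins are distinct, and let $q$ be the least prime at least $\max\{Q,\sqrt k\}$. Each seeding slot seeds a given unseeded piece with probability at least $1/(3q)$, so $O(qL)$ slots seed all pieces with high probability. After growth, each clear call to a group yields a new piece until that group's list is exhausted. When $k\to\infty$, the prime number theorem gives $q\sim\sqrt k$. Lemma 5 thus shows that, for each $\epsilon>0$, CLUB PULL achieves
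$$T\le(1+\epsilon)\,k/\sigma+O(\sqrt k\,L)\tag{4}$$
with high probability.

A single source is harder. Its callers do not know which pieces have already left it, and waiting for all pieces to leave would cost a coupon collector's logarithm. We therefore work in rounds.

**Proof of Theorem 3(i):** By [1, Theorem 3] with $k=1$, one piece pulled by all users reaches everyone in $O(L)$ slots under hard constraints. The failure probability can be made smaller than any fixed inverse power of $n$. If $m\le1024$, we spread the pieces one at a time in this way.

Otherwise let $Q=32$, and let $q_0$ be the largest power of two not exceeding $\min\{\sqrt n,(m-1)/32\}$. Build all clubs from the users other than the source. For powers of two $q$ with $32\le q\le q_0$, choose the groups for $q$ to be unions of groups for $q_0$. The source and the $32q_0$ finest groups serve as the labels.

At the start of each round, all users other than the source will lack exactly the same set $R$ of pieces. If $|R|<1024$, finish one piece at a time. Otherwise take the largest available $q$ with $q^2\le|R|$, and run CLUB PULL on the first $q^2$ pieces of $R$, with two changes.

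First, in each seeding slot every user chooses a uniformly random slope. If its target is the source, it requests the piece of its own club of that slope. For each $p$, the probability that the source has exactly one caller, and that this caller requests $p$, is at least $1/(3q^2)$. These events are disjoint. So while fewer than half of the $q^2$ pieces are seeded, each slot seeds another with probability at least $1/6$. By the Chernoff bound, $O(q^2+L)$ slots seed at least half of them.

Second, during delivery a user skips any piece that has been refused to it in that delivery stage. On the event of Lemma 5(a), no group refuses a seeded piece on its list. Each clear call disposes of one entry of the list, so by Lemma 5(b) everyone obtains every seeded piece. The unseeded pieces are still held only by the source, which receives no requests outside seeding. All other users therefore again have identical collections.

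A round takes $O(q^2+qL)$ slots and removes at least $q^2/2$ pieces from $R$. There are at most $2k/q_0^2$ rounds with $q=q_0$, and they take
$$O(k+kL/q_0)=O(k+kL/m)$$
slots in total. Each smaller $q$ is used at most six times and satisfies $q\le\sqrt k$, so those rounds take $O(k+\sqrt k\,L)$ slots in total. There are polynomially many rounds. By increasing the constants, the failure probability of each can be made smaller than any fixed inverse power of $n$. ∎

### 4.3 STAGGER

The parameters of STAGGER come from the next lemma, proved in the appendix. Batch $j$ has $k_j$ pieces, and epoch $i$ has $d_i$ main slots. In epoch $i$, a share $\alpha_{ij}$ of the pairs grows batch $j$, and a share $\beta_i$ delivers batch $i$.

**Lemma 6** *Suppose that $k\to\infty$ and that $k/L^2$ has a finite limit. Fix $0<\epsilon<1$. There are a constant $J$, positive constants $\alpha_{ij}$ for $0\le i<j\le J$, and constants $\beta_0=0$ and $\beta_1,\dots,\beta_J>0$, with*
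$$\beta_i+\sum_{j>i}\alpha_{ij}\le1\qquad(0\le i\le J).\tag{5}$$
*There are also integers $k_1,\dots,k_J=\Theta(k)$ with sum $k$, and integers $d_0,\dots,d_J$ with $d_j=O(k)$ for $j\ge1$, such that for large $n$ and $1\le j\le J$,*
$$\sum_{i<j}d_i\sqrt{\alpha_{ij}/k_j}\ge(1+\epsilon)L,\qquad\beta_jd_j\ge(1+\epsilon)k_j,\qquad\sum_{i=0}^Jd_i\le(1+3\epsilon)F.\tag{6}$$

Under the hypotheses of this lemma, we now specify the protocol. Choose a constant prime $Q\ge32$ so large that every positive share $\gamma$ in the lemma satisfies
$$\frac{\lfloor\gamma Q\rfloor}{Q}\Big(1-\frac2Q\Big)\ge\Big(1-\frac\epsilon4\Big)\gamma.\tag{7}$$

*Channels.* Split $V$ with $q=Q$. Call the $Q^2$ groups *cells* and the $Q^2$ clubs *blocks*. The $Q$ blocks of one slope form a *channel*. In epoch $i$, reserve $\lfloor\beta_iQ\rfloor$ channels for delivery, and give $\lfloor\alpha_{ij}Q\rfloor$ other channels to each batch $j>i$. By (5), these sets of channels can be disjoint.

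*Growth clubs.* If batch $j$ has $h$ channels in an epoch, split each of its $hQ$ blocks with the least prime $q\ge\sqrt{k_j/(hQ)}$. This gives at least $k_j$ clubs, each of density
$$\frac{1+o(1)}{Qq}=(1+o(1))\sqrt{\frac h{Qk_j}}.\tag{8}$$
Assign one to each piece of the batch. No call is internal to two growth clubs of the same epoch, or to both a growth club and a delivery block.

*Home clubs.* For each batch $j$, make a separate split of $V$ with the least prime $q_j\ge\sqrt{k_j}$. Choose its parts and groups so that every cell is divided nearly equally among the $Qq_j$ groups. This gives each piece a *home club* and each *home group* a list, as in Section 4.2.

The protocol has three phases.

1. For each batch in turn, run seeding and growth in the home clubs for $O(\sqrt{kL})$ slots.
2. For $i=0,\dots,J$, run epoch $i$ as follows.
   - In one *mixing slot*, every user requests a uniformly random piece.
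   - If $i\ge1$, the home clubs of batch $i$ work on their pieces for $O(\sqrt{kL})$ slots.
   - For $d_i$ main slots, the growth clubs work on their pieces. Meanwhile, a user whose call is internal to a delivery block requests the first piece it lacks on the list of its target's home group for batch $i$.
3. Every user requests its lowest-numbered missing piece until it has finished.

**Proof of Theorem 2:** It suffices to prove the theorem along subsequences on which $k/L^2$ converges in $[0,\infty]$. If the limit is infinite, use (4) with $\sigma=1$, together with (2). Otherwise use STAGGER.

Put $\omega=e^{\sqrt L}$. Then $\omega=n^{o(1)}$, while every fixed power of $k=O(L^2)$ is $o(\omega)$. We may therefore discard $O(k)$ events of probability $O(1/\omega)$ each. All growth and home clubs have density $\Theta(1/\sqrt k)$.

*Start and mixing.* Apply the seeding estimate preceding (4), and Lemma 4(b) with $z=\sqrt L$. They show that phase 1 leaves every piece with at least $\omega^2$ holders.

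Suppose that $p$ has $N\ge\omega^2$ holders before a mixing slot. Each user independently holds $p$ after that slot with probability at least $N/(nk)$. A given growth or home club thus has at least $2N/\omega$ holders in expectation. By the Chernoff bound it has at least $N/\omega$, except with probability $e^{-\omega/4}$.

*Growth.* Let $p$ be in batch $j$, and let $N^{(i)}$ be its number of holders at the start of epoch $i$. For $i<j$ and $M\le n/\omega$, (7) and (8) show that the rate in Lemma 4(a) is at least
$$r_{ij}=(1-\epsilon/3)\sqrt{\alpha_{ij}/k_j}.$$
The growth club starts its main slots with at least $N^{(i)}/\omega$ holders. So, except with probability $2/\omega$,
$$N^{(i+1)}\ge\min\big\{n/\omega,\ \omega^{-2}N^{(i)}e^{r_{ij}d_i}\big\}.$$
By (6), $\sum_{i<j}r_{ij}d_i\ge(1+\epsilon/3)L$. The number of holders never decreases, and $\omega^{2J}=n^{o(1)}$. Hence $N^{(j)}\ge n/\omega$.

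*Filling the home clubs.* After the mixing slot of epoch $j$, each piece of batch $j$ has at least $n/\omega^2$ holders in its home club. By Lemma 4(b), after $O(\sqrt{kL})$ further slots a given member lacks that piece with probability at most $3/\omega$.

Call a user *reliable* if it now holds the entire list of its own home group. The expected number of unreliable users is at most $3kn/\omega$. So with high probability there are at most $n/\sqrt\omega$ of them, which is negligible compared with the size of a home group. Condition on such a configuration.

*Delivery.* Fix a user $u$ and a home group $G$. Let $Z_{u,G}$ count the main slots of epoch $j$ in which $u$ calls a reliable member of $G$ and the call is internal to a delivery block. Each such call gives $u$ a new piece from the list of $G$, unless $u$ has the whole list already.

The targets that $u$ can reach by calls internal to delivery blocks form a union of $\lfloor\beta_jQ\rfloor(Q-1)$ cells. Each cell meets $G$ in $(1+o(1))n/(Q^3q_j)$ users. By (6) and (7), $Z_{u,G}$ is binomial with mean at least
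$$\Big(1-\frac\epsilon3\Big)\frac{\beta_jd_j}{Qq_j}\ge\Big(1+\frac\epsilon4\Big)\ell,\qquad\text{where }\ell=\lceil q_j/Q\rceil\to\infty .$$
Thus $P[Z_{u,G}<\ell]=o(1)$, uniformly in $u$ and $G$. This has two consequences.

First, the variables $Z_{u,G}$ are independent across users. By the Chernoff bound, with high probability every piece of the batch reaches at least $n/2$ users.

Second, the number of pieces of the batch that $u$ misses is at most
$$Y_u=\sum_G(\ell-Z_{u,G})^+,$$
and $E[Y_u]=o(k)$. Changing one of the $d_j$ independent targets of $u$ changes $Y_u$ by at most one. The bounded differences inequality gives
$$P\big[Y_u>E[Y_u]+\sqrt{d_jL}\,\big]\le n^{-2}.$$

*Finish.* With high probability, at the end of phase 2 every piece has at least $n/2$ holders, and every user lacks at most $R=o(k)+O(\sqrt{kL})$ pieces. Each request in phase 3 then succeeds with conditional probability at least $1/2$. As in [1, Theorem 2], a Chernoff bound and a union bound show that everyone finishes within $4R+32L$ further slots, with high probability.

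The total time is at most
$$(1+3\epsilon)F+o(k)+O(\sqrt{kL}+L).$$
Since $k\to\infty$, (2) shows that this is $(1+3\epsilon+o(1))F$. As $\epsilon$ was arbitrary, the theorem is proved. ∎

## 5 Push-Based Protocols

A user–piece pair that has been aimed at fewer than about $nL$ times may well have been missed, and there are $nk$ pairs to cover. An adaptive protocol could try to save effort by aiming only at the pairs that are still missing. We weight the missing pairs and show that no available rule can concentrate on them.

**Proof of Theorem 4:** Let $0<\epsilon<1$, and put
$$\delta=\epsilon/8,\qquad t^*=\lfloor(1-\epsilon)kL\rfloor,\qquad h=\lceil(1-\epsilon/2)nL\rceil .$$
Reveal the targets of the first $t^*$ slots one at a time, in $nt^*$ *steps*. A step whose caller follows rule $f$ *aims at* the set of pairs
$$E_f=\{(v,f(v)):f(v)\ne0\}.$$
It *hits* the pair in $E_f$, if there is one, whose user is the revealed target.

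Give each of the $nk$ user–piece pairs $e$ a weight $\phi(e)$, initially 1. At each of the first $h$ steps aimed at $e$, multiply its weight by 0 if $e$ is hit, and by $n/(n-1)$ otherwise. Each weight is a martingale bounded by
$$\Phi=(1-1/n)^{-h}=O(n^{1-\epsilon/2}).$$

The product of the weights over any fixed set of pairs is a supermartingale. Indeed, if a step updates $j$ of these pairs, then their users are distinct, and the mean multiplier is $(1-j/n)(1-1/n)^{-j}\le1$.

From now on $\phi$ denotes the final weights. They have mean 1, variance at most $\Phi$, and nonpositive covariances. By Chebyshev's inequality, with high probability
$$\sum_e\phi(e)\ge(1-\delta)nk.\tag{9}$$

Next fix a rule $f$. Use $(1+\delta)^x\le1+\delta x$ for $0\le x\le1$, and expand the product, to get
$$E\Big[(1+\delta)^{\sum_{e\in E_f}\phi(e)/\Phi}\Big]\le E\Big[\prod_{e\in E_f}\Big(1+\frac{\delta\phi(e)}\Phi\Big)\Big]\le\Big(1+\frac\delta\Phi\Big)^n\le e^{\delta n/\Phi}.$$
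By Markov's inequality, the bound
$$\sum_{e\in E_f}\phi(e)\le(1+\delta)n\tag{10}$$
fails with probability at most $\exp(-\delta^2n/(3\Phi))$. By (1), with high probability it holds for all $f\in\mathcal F$ at once.

Suppose that these events occur and that $T\le t^*$. Every pair other than the $k$ initial ones has been hit. If such a pair has positive weight, then more than $h$ steps were aimed at it. Summing (10) over the steps and using (9) gives
$$h\big((1-\delta)nk-k\Phi\big)\le nt^*(1+\delta)n .$$
After division by $n^2kL$, this implies
$$(1-\epsilon/2)(1-\epsilon/8)-o(1)\le(1-\epsilon)(1+\epsilon/8),$$
which is false for large $n$. ∎

## 6 Discussion

Under the hypotheses of Theorems 1–4, we have shown that

- seeing the target's name reduces the time for uncoded pulling from order $k\log n$ to order $k+\sqrt k\log n$,
- the optimal time is asymptotic to $F$ for distinct origins, soft constraints and $k\to\infty$,
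- order $\sqrt k$ labels achieve the optimal order, and an $n^{o(1)}$-bit tracker does not improve it, and
- names do not improve the order of the time for pushing $n^{o(1)}$ pieces.

We have not determined the leading constant for bounded $k$, for hard constraints, or for a single source. It would also be interesting to remove the explicit refusals from Theorem 3(i), and to decide whether Theorem 4 extends to polynomial $k$. In that range a user's own state can be too large for the counting bound (1).

## 7 Appendix

### 7.1 The Function $F$

Put $\kappa=k/L^2$ and $x=e^y-1$. Then
$$\kappa=2(x-y),\qquad F=(2x-y)L^2 .$$
The inequalities $e^y-1-y\ge y^2/2$ and $x-\ln(1+x)\le x^2/2$ give $y\le\sqrt\kappa\le x$. Since $F=k+yL^2$ and $2x-y\ge x$, this proves (2).

Let $\Gamma=2+1/x$ and $g_0=x/(1+x)$. For $g>0$ define
$$\pi(g)=\max\{1,\ \Gamma-1/g\}.$$
This function is nondecreasing, equals 1 up to $g_0$, and has $\pi(x)=2$. Note that
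$$x-g_0=\frac{x^2}{1+x},\qquad\ln\frac{x}{g_0}=y,\qquad\frac1{g_0}-\frac1x=1 .$$
Direct integration now gives
$$\int_0^x\pi=g_0+\Gamma(x-g_0)-y=2x-y,\tag{11}$$
$$\int_0^x\pi^2=g_0+\Gamma^2(x-g_0)-2\Gamma y+1=2\Gamma(x-y)=\Gamma\kappa.\tag{12}$$

### 7.2 The Scheduling Lemmas

**Proof of Lemma 3:** We put a price on shares and show that every piece must pay at least $\Gamma$. Define $g(t)$ by $t=L^2\int_0^{g(t)}\pi$, and let the price at time $t$ be $\Pi(t)=\pi(g(t))$. Then $\int_0^\tau dt/\Pi(t)=L^2g(\tau)$. By the Cauchy–Schwarz inequality,
$$L^2\le\Big(\int_0^{\tau_p}\sqrt{w_p}\Big)^2\le L^2g(\tau_p)\int_0^{\tau_p}\Pi\,w_p .$$
Since $\Pi$ is nondecreasing, we also have $\int_{\tau_p}^T\Pi\,w_p\ge\Pi(\tau_p)$. Hence
$$\int_0^T\Pi\,w_p\ge\frac1{g(\tau_p)}+\pi(g(\tau_p))\ge\Gamma .$$
Summing over $p$ gives $\int_0^T\Pi\ge\Gamma k$. On the other hand, (11) says that $g(F)=x$, so (12) gives $\int_0^F\Pi=L^2\int_0^x\pi^2=\Gamma k$. Since $\Pi>0$, it follows that $T\ge F$. ∎

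**Proof of Lemma 6:** If $k/L^2\to0$, take
$$J=1,\quad k_1=k,\quad\alpha_{01}=\beta_1=1,\quad d_0=\lceil(1+\epsilon)\sqrt k\,L\rceil,\quad d_1=\lceil(1+\epsilon)k\rceil .$$
The conclusions follow from (2).

Otherwise let $\kappa>0$ denote the limit of $k/L^2$, and define $x$, $y$, $g_0$ and $\pi$ from this limit. Choose equally spaced points $g_0<g_1<\dots<g_J=x$, and put $g_{-1}=0$ and $\pi_i=\pi(g_i)$. Define
$$\Delta_i=\int_{g_{i-1}}^{g_i}\pi,\qquad\kappa_j=\int_{g_{j-1}}^{g_j}2(\pi-1),\qquad\alpha_{ij}=\frac{\kappa_j}{(g_j\pi_i)^2},\qquad\beta_i=2-\frac2{\pi_i}.$$
By (11), $\sum_{j=1}^J\kappa_j=2(x-y)=\kappa$. So there are integers $k_j\sim\kappa_jL^2$ with sum $k$. Let $d_i=\lceil(1+2\epsilon)\Delta_iL^2\rceil$.

On $(g_0,x)$ we have $\pi'(g)=g^{-2}$. Therefore
$$\sum_{j>i}\alpha_{ij}\le\frac1{\pi_i^2}\int_{g_i}^x2(\pi-1)\pi'=\frac{1-(\pi_i-1)^2}{\pi_i^2}=1-\beta_i,$$
which is (5).

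For the first inequality in (6),
$$\frac1L\sum_{i<j}d_i\sqrt{\frac{\alpha_{ij}}{k_j}}\ \longrightarrow\ (1+2\epsilon)\sum_{i<j}\frac{\Delta_i}{g_j\pi_i}\ \ge\ (1+2\epsilon)\,\frac{g_{j-1}}{g_j}\,\min_{1\le i\le J}\frac{\pi_{i-1}}{\pi_i}.$$
If the constant $J$ is large enough, the right side exceeds $1+\epsilon$ for every $j$.

For the second, $\beta_j\pi\ge2(\pi-1)$ on $[g_{j-1},g_j]$, so $\beta_j\Delta_j\ge\kappa_j$. For the third, (11) and continuity in $\kappa$ give $\sum_id_i=(1+2\epsilon+o(1))F$. ∎

## References

[1] S. Sanghavi, B. Hajek and L. Massoulié, "Gossiping with multiple messages," *IEEE Trans. Inform. Theory*, vol. 53, no. 12, 2007. arXiv:cs/0612118.

[2] S. Deb, M. Médard and C. Choute, "Algebraic gossip: a network coding approach to optimal multiple rumor mongering," *IEEE Trans. Inform. Theory*, vol. 52, no. 6, 2006.

[3] B. Haeupler, "Analyzing network coding gossip made easy," *Proc. STOC*, 2011. arXiv:1010.0558.

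[4] Y. Fernandess and D. Malkhi, "On collaborative content distribution using multi-message gossip," *Proc. IPDPS*, 2006.

[5] R. Karp, C. Schindelhauer, S. Shenker and B. Vöcking, "Randomized rumor spreading," *Proc. FOCS*, 2000.

[6] B. Doerr and M. Fouz, "Asymptotically optimal randomized rumor spreading," arXiv:1011.1868.

[7] C. Avin and R. Elsässer, "Breaking the log n barrier on rumor spreading," arXiv:1512.03022.

[8] B. Haeupler and D. Malkhi, "Optimal gossip with direct addressing," *Proc. PODC*, 2014. arXiv:1402.2701.

[9] M. Castro, P. Druschel, A.-M. Kermarrec, A. Nandi, A. Rowstron and A. Singh, "SplitStream: high-bandwidth multicast in cooperative environments," *Proc. SOSP*, 2003.

[10] V. Nikiforov, "Eigenvalue problems of Nordhaus–Gaddum type," *Discrete Math.*, vol. 307, pp. 774–780, 2007.

[11] M. Maekawa, "A $\sqrt N$ algorithm for mutual exclusion in decentralized systems," *ACM Trans. Comput. Syst.*, vol. 3, no. 2, 1985.
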